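# Accelerated methods with sparse updates for huge-scale piece-wise linear problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimization of the maximum of $m$ affine functions of $n\le m$ variables over a box. Each function is $L$-Lipschitz and involves at most $r$ variables, and each variable enters at most $q\ge r$ functions. A bound $R$ for the distance from the starting point to a solution is known. Let $K=LR/\epsilon$. Nesterov's subgradient scheme with sparse updates finds an $\epsilon$-solution in $\tilde O(mr+qrK^2)$ operations. We give a randomized method which does this, with high probability, in
$$(mK)^{o(1)}\cdot\big[\,mr+q^{1/3}(mrK)^{2/3}+r\sqrt n\,K\,\big]$$
operations of exact arithmetic. Up to the subpolynomial factor, the term of order $1/\epsilon$ depends neither on the number of pieces nor on the density of the columns. For matrices with uniform filling, the gain over the bound $\tilde O(mr+\sqrt{mrq}\,K)$ of variance-reduced coordinate methods reaches the order $m/n$, again up to this factor.

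**Keywords:** Nonsmooth convex optimization, complexity bounds, huge-scale problems, sparse updates, row sampling.

## 1 Introduction

**Motivation.** Consider the problem
$$f^*=\min_{x\in Q}f(x),\qquad f(x)=\max_{1\le i\le m}\big[\langle a_i,x\rangle-b^{(i)}\big],\tag{1.1}$$
where $Q\subseteq R^n$ is a box, that is, a product of closed and possibly unbounded intervals. Our assumptions are as follows.

1. The matrix $A\in R^{m\times n}$ with rows $a_i$ has $m\ge n$ and no zero columns.
2. Every row has at most $r$ nonzero entries, and $\|a_i\|\le L$.
3. We know $x_0\in Q$ and $R$ such that $\|x_0-x^*\|\le R$ for some solution $x^*$.

Let $q_j$ be the number of nonzero entries in column $j$. For an accuracy $\epsilon\le LR/2$, put
$$K=\frac{LR}{\epsilon},\qquad q=\max\Big\{r,\ \frac1{mr}\sum_{j=1}^nq_j^2\Big\}.\tag{1.2}$$
Note that $q\le\max\{r,\max_jq_j\}$. If the filling of $A$ is uniform, then $A$ has about $mr$ nonzero entries, and $q$ and $\max_jq_j$ are of the order $mr/n$.

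Nesterov [14, Theorem 3 and (5.10)] showed that a subgradient iteration for such a problem costs only $O(qr\log m)$ operations if the residuals and their maximum are updated recursively. The number of iterations remains $O(K^2)$.

Later work reduced the total cost by randomization. Carmon, Jin, Sidford and Tian [7] combined sparse updates with variance reduction. The methods of [3, 5, 11] use only $\tilde O(K^{2/3})$ passes over the data, and [6] lowers this number for dense matrices. In this paper we prove the bound
$$(mK)^{o(1)}\cdot\big[\,mr+q^{1/3}(mrK)^{2/3}+r\sqrt n\,K\,\big]\tag{1.3}$$
for a randomized method (Theorem 4). Table 1 compares it with the earlier ones.

| Method | Operations | Example |
|---|---|---|
| Sparse subgradient updates [14] | $mr+qrK^2$ | $n^{2.4}$ |
| Smoothing [13] | $mrK$ | $n^{2.3}$ |
| Ball oracle with sketching [11] | $mrK^{2/3}+K^2$ | $n^{2.2}$ |
| Ball oracle with variance reduction [5] | $mrK^{2/3}+r\sqrt m\,K$ | $n^{1.93}$ |
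| Coordinate methods [7] | $mr+\sqrt{mrq}\,K$ | $n^{1.8}$ |
| Theorem 4 | $mr+q^{1/3}(mrK)^{2/3}+r\sqrt n\,K$ | $n^{1.6}$ |

**Table 1.** Bounds for uniform filling, without logarithmic and subpolynomial factors. The example is $r=O(1)$, $m=n^{1.2}$, $K=n^{1.1}$. The results [5, 7, 11] concern the whole space or a Euclidean ball. For [5] we charge only $r$ operations per evaluation of a piece.

The bracket in (1.3) is always $O(mr+\sqrt{mrq}\,K)$, and hence $O(mr+qK^2)$. For uniform filling, its last term is smaller than $\sqrt{mrq}\,K$ by a factor of the order $m/n$. The gain is polynomial whenever $m/n$ and $K^2/n$ are polynomially large.

We apply an accelerated proximal scheme to the softmax approximation of $f$. If it makes $\tilde O(1/\tau)$ steps, then the squared lengths of the proximal displacements sum to $O(\tau^2R^2)$. The main task is to compute a proximal point at a cost in which the condition number is coupled with $n$ instead of $m$, and $q$ multiplies only the squared displacement.

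For this we use a model with two parts. The first is a sum of Huber-type functions, which can be replaced by about $n$ of its terms. The second is a penalty defining a one-sided trust region. It involves all the rows, but we need its stochastic gradients only along a short path, where sparse updates are cheap.

Huber-type functions have linear tails. For this reason, our bound on the sampling error depends on the gradient at the center of the model, and a small residual in function value does not control it. We make this gradient small by a recursive call with stronger regularization. This recursion produces the subpolynomial factor.

Several ingredients are known. The outer scheme is a variant of that of Monteiro and Svaiter [12]. The variance-reduced step follows [2, 17]. Taking gradients at averaged points is due to [15, 9]. Rejection sampling for the softmax appears in [3], and [6] combines it with averaging in order to maintain a matrix-vector product. For dense matrices, the middle term of (1.3) is the one found in [6]. Trust regions for sums of exponentials were used in [8]. The multiscale row sampling of Section 4 adapts the work of Jambulapati, Lee, Liu and Sidford [10], which builds on [4]. Their running time includes the cost of a dense $n\times n$ matrix product, so we prove the version we need. For least squares, the replacement of $m$ by $n$ in the accelerated term is due to Agarwal et al. [1], and we use their theorem as a subroutine.

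**Contents.** Section 2 shows how to sample the gradient of the penalty along a short path. Section 3 gives a method for minimizing the model. In Section 4 we reduce the number of rows in its smooth part. Section 5 computes proximal points, and Section 6 proves the main result. Its limitations are discussed in Section 7.

**Notation.** All norms are Euclidean. We write $x^{(j)}$ for the coordinates of $x$, $\pi_Q$ for the projection onto $Q$, $N_Q(x)$ for the normal cone, and $\mathcal E$ for expectation. The symbol $\tilde O$ hides factors polylogarithmic in the parameters of the statement.

We work with exact real numbers. Arithmetic operations, comparisons, rounding, square roots, exponentials, logarithms, and the generation of a uniform or Gaussian number have unit cost.

## 2 Sparse updates along a short path

Fix $\mu>0$, $\omega\ge1$, $\eta\in(0,1]$ and numbers $s_1,\dots,s_m$. Define
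$$\hat a_i=\tfrac1\mu(a_i,-L)\in R^{n+1},\quad i=1,\dots,m,\qquad \hat a_0=0,\qquad D=L/\mu .$$
Our penalty function is
$$\psi(\xi)=\eta\ln\Big(1+\frac1m\sum_{i=1}^me^{\omega(\langle\hat a_i,\xi\rangle-s_i)}\Big),\qquad \xi\in R^{n+1}.\tag{2.1}$$
Let $\mathcal P(\xi)$ be the distribution on $\{0,\dots,m\}$ proportional to the $m+1$ terms under the logarithm, with index $0$ for the term $1$. If $i\sim\mathcal P(\xi)$, then $\eta\omega\hat a_i$ is an unbiased estimate of $\nabla\psi(\xi)$. Its norm is at most $\Gamma=\sqrt2\,\eta\omega D$.

Consider a process generating points $\xi_0,\dots,\xi_{t_1}$. At step $t$ it requests an index $i_t\sim\mathcal P(\xi_t)$. It then computes $\xi_{t+1}$ from its history, this index and its own random numbers. We assume that:

- For some $t_0\ge1$, every coordinate is stored as $\xi_t^{(j)}=\varphi_j(t)/(t_0+t)$. Here $\varphi_j$ is a polynomial of degree at most two, which stays valid until the process replaces it. There are at most $\Pi$ replacements in total.
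- The path is short: $\mathcal E\sum_{t=1}^{t_1}\|\xi_t-\xi_{t-1}\|\le\Lambda$.

**Lemma 1** *There is a procedure for generating the indices which can be coupled with exact sampling so that, with probability at least $0.8$, both give the same indices and the procedure uses*
$$\tilde O\big(mr+\Pi+rt_1+\omega D\Lambda\sqrt{mrq}\,\big)\tag{2.2}$$
*operations.*

**Proof:**
For each $j\le n$ take a grid on the real line with spacing $\varsigma=[\omega D\sqrt{\ln(20mt_1)}]^{-1}$ and an independent uniform shift. Let $\tilde\xi_t$ be obtained from $\xi_t$ by rounding the first $n$ coordinates to the nearest grid points. The last coordinate is not rounded.

We maintain the products of the rows $a_i$ with the first $n$ coordinates of $\tilde\xi_t$. The corresponding exponentials from (2.1) are kept in a binary tree of partial sums. As in [14], a change of $\tilde\xi^{(j)}$ costs $\tilde O(q_j)$ operations. The last coordinate gives a common factor for all $i\ge1$, so it needs no updates in the tree.

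The next moment at which $\tilde\xi^{(j)}$ changes is found from two quadratic inequalities. We keep these moments in a priority queue and recompute one of them whenever $\varphi_j$ or $\tilde\xi^{(j)}$ changes.

To generate $i_t$, draw $i\sim\mathcal P(\tilde\xi_t)$ using the tree, and accept it with probability
$$\min\big\{1,\ \exp(\omega\langle\hat a_i,\xi_t-\tilde\xi_t\rangle-1)\big\}.$$
Repeat until acceptance. Each trial costs $\tilde O(r)$ operations. Call step $t$ *regular* if $\omega|\langle\hat a_i,\xi_t-\tilde\xi_t\rangle|\le1$ for all $i$. At a regular step the accepted index has distribution exactly $\mathcal P(\xi_t)$, and the expected number of trials is at most $e^2$.

For the analysis, modify the procedure so that at irregular steps it receives an exact sample for free. Then the conditional distribution of $i_t$, given the shifts and the past, is always $\mathcal P(\xi_t)$. Hence the trajectory has the exact law and is independent of the shifts.

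Given the trajectory, the rounding errors at a fixed step are independent and uniform on $[-\varsigma/2,\varsigma/2]$. By Hoeffding's inequality, a fixed pair $(i,t)$ violates regularity with probability at most $2\exp(-2/(\omega D\varsigma)^2)\le1/(10mt_1)$. So, with probability at least $0.9$, the modification is never used.

Given the trajectory, $\tilde\xi^{(j)}$ changes at step $t$ with probability at most $|\xi_t^{(j)}-\xi_{t-1}^{(j)}|/\varsigma$. Up to logarithms, the expected cost of all these changes is therefore at most
$$\frac1\varsigma\,\mathcal E\sum_t\sum_{j\le n}q_j|\xi^{(j)}_t-\xi^{(j)}_{t-1}|\le\frac\Lambda\varsigma\Big(\sum_jq_j^2\Big)^{1/2}\le\frac\Lambda\varsigma\sqrt{mrq}.$$
Thus the expected total cost is (2.2). By Markov's inequality, it is exceeded tenfold with probability at most $0.1$. $\square$

## 3 Variance reduction with an averaged penalty

Let $\hat Q\subseteq R^{n+1}$ be a box containing the origin. Consider the problem
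$$\mathcal M^*=\min_{\xi\in\hat Q}\big\{\mathcal M(\xi)=\Phi(\xi)+\psi(\xi)\big\},\qquad\Phi(\xi)=\langle c,\xi\rangle+\sum_{l=1}^N\Phi_l(\xi),\tag{3.1}$$
where $N\ge n$. Each $\Phi_l$ is convex on $R^{n+1}$ and depends on at most $r+1$ variables. Its gradient is $L_l$-Lipschitz and is computable in $O(r)$ operations. Let $\mathcal L=\sum_lL_l\ge1$. We assume that (3.1) has a solution $u$ with
$$\|u\|\le4,\qquad\mathcal M(0)-\mathcal M^*\le3.\tag{3.2}$$

Put $\vartheta=\lceil160/\eta\rceil$, $t_0=\lceil2\sqrt{N\mathcal L}+4\vartheta\Gamma^2\rceil$, $t_1=\vartheta t_0$ and $h=1/t_0$. The following method takes the gradients of $\Phi$ and $\psi$ at different points.

> **Method (3.3).** Set $z_0=\xi_0=0$. For $t=0,\dots,t_1-1$ iterate:
>
> 1. Let $\bar t=N\lfloor t/N\rfloor$, $\ \bar\xi=\xi_{\bar t}$, $\ a=t_0+\bar t$, $\ \theta=\frac N{a+N}$, and $y(z)=(1-\theta)\bar\xi+\theta z$.
> 2. Draw $l$ with probability $L_l/\mathcal L$. Set $g_t=\nabla\Phi(\bar\xi)+\frac{\mathcal L}{L_l}\big[\nabla\Phi_l(y(z_t))-\nabla\Phi_l(\bar\xi)\big]$.
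> 3. Draw $i\sim\mathcal P(\xi_t)$. Set $g'_t=\eta\omega\hat a_i$.
> 4. Set $z_{t+1}=\pi_{\hat Q}\big(z_t-h(g_t+g_t')\big)$ and $\xi_{t+1}=\frac1{t_0+t+1}\sum_{k=1}^{t+1}z_k$.

**Theorem 1** *Under condition (3.2), method (3.3) can be implemented so that, with probability at least $0.7$, it finds $\xi\in\hat Q$ with $\mathcal M(\xi)\le\mathcal M^*+\eta$ in*
$$\tilde O\big(mr+rN+r\eta^{-1}\sqrt{N\mathcal L}+q\omega^2D^2\big)\tag{3.4}$$
*operations.*

**Proof:**
Assume first that the indices are sampled exactly. Fix $t$ and denote $y=y(z_t)$, $d=z_{t+1}-z_t$, $R_t=\|z_t-u\|$, and
$$V=\Phi(\bar\xi)-\Phi(y)-\langle\nabla\Phi(y),\bar\xi-y\rangle\ge0 .$$
Since $\Phi_l$ is convex and smooth,
$$\|\nabla\Phi_l(y)-\nabla\Phi_l(\bar\xi)\|^2\le2L_l\big[\Phi_l(\bar\xi)-\Phi_l(y)-\langle\nabla\Phi_l(y),\bar\xi-y\rangle\big].$$
Writing $\mathcal E_t$ for expectation given the past, we get $\mathcal E_tg_t=\nabla\Phi(y)$ and $\mathcal E_t\|g_t-\nabla\Phi(y)\|^2\le2\mathcal LV$.

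Note that $\theta(u-z_t)=(1-\theta)(\bar\xi-y)+\theta(u-y)$ and $\frac{1-\theta}\theta=\frac aN$. Hence
$$\tfrac1\theta\Phi(y)+\langle\nabla\Phi(y),u-z_t\rangle\le\tfrac aN\big(\Phi(\bar\xi)-V\big)+\Phi(u).$$
Put $S_t=\frac1\theta\Phi(y(z_{t+1}))-\frac aN\Phi(\bar\xi)-\Phi(u)$. As $y(z_{t+1})=y+\theta d$, smoothness gives
$$S_t\le\langle\nabla\Phi(y),z_{t+1}-u\rangle+\tfrac12\theta\mathcal L\|d\|^2-\tfrac aNV.\tag{3.5}$$

Put $S_t'=\langle\nabla\psi(\xi_t),z_t-u\rangle$. The projection step satisfies
$$h\langle g_t+g'_t,z_{t+1}-u\rangle\le\tfrac12\big(R_t^2-R_{t+1}^2-\|d\|^2\big).$$
Using unbiasedness, and then twice the bound $h|\langle v,d\rangle|\le\frac18\|d\|^2+2h^2\|v\|^2$, we obtain
$$\begin{aligned}h\,\mathcal E_t\big[\langle\nabla\Phi(y),z_{t+1}-u\rangle+S'_t\big]&=h\,\mathcal E_t\big[\langle g_t+g'_t,z_{t+1}-u\rangle-\langle g_t-\nabla\Phi(y),d\rangle-\langle g'_t,d\rangle\big]\\&\le\mathcal E_t\big[\tfrac12(R_t^2-R_{t+1}^2)-\tfrac14\|d\|^2\big]+4h^2\mathcal LV+2h^2\Gamma^2.\end{aligned}$$
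Since $t_0^2\ge4N\mathcal L$, we have $h\theta\mathcal L\le\frac14$ and $4h\mathcal L\le a/N$. Therefore, by (3.5),
$$h\,\mathcal E(S_t+S'_t)\le\tfrac12\mathcal E(R_t^2-R_{t+1}^2)+2h^2\Gamma^2.\tag{3.6}$$

Let us bound the sums of the left-hand sides. For $j\le N$, give weight $1/\theta$ to each of the points $y(z_{\bar t+1}),\dots,y(z_{\bar t+j})$, and weight $(1-j/N)a$ to $\bar\xi$. The total weight is $a+j$, and the weighted mean is $\xi_{\bar t+j}$. Applying Jensen's inequality in each block of steps, we get for every $t\ge1$
$$\sum_{k=0}^{t-1}S_k\ge(t_0+t)[\Phi(\xi_t)-\Phi(u)]-t_0[\Phi(0)-\Phi(u)].$$
For $k\ge1$ we have $z_k-\xi_k=(t_0+k-1)(\xi_k-\xi_{k-1})$. By convexity,
$$S'_k\ge(t_0+k)[\psi(\xi_k)-\psi(u)]-(t_0+k-1)[\psi(\xi_{k-1})-\psi(u)].$$
Also, $h|S'_k|\le\frac14R_k^2+h^2\Gamma^2$. We use this for $k=0$ and $k=t$, in order to pass from $\sum_{k=0}^{t-1}S_k'$ to $\sum_{k=1}^tS_k'$. Summing (3.6) and using (3.2), we arrive at
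$$h(t_0+t)\,\mathcal E[\mathcal M(\xi_t)-\mathcal M^*]+\tfrac14\mathcal ER_t^2\le3+12+2(t+1)h^2\Gamma^2\le16,\qquad t\le t_1.\tag{3.7}$$

Thus $\mathcal E[\mathcal M(\xi_{t_1})-\mathcal M^*]\le16/\vartheta\le\eta/10$. The required accuracy fails with probability at most $0.1$.

Next, (3.7) gives $\mathcal E\|z_t-u\|\le8$. Since $\xi_t$ is a convex combination of $z_0,\dots,z_t$, also $\mathcal E\|\xi_t-u\|\le8$. From $\xi_t-\xi_{t-1}=(z_t-\xi_{t-1})/(t_0+t)$ we see that the expected length of the path is at most $\Lambda=16\ln(1+\vartheta)$.

It remains to describe the implementation. The vector $\nabla\Phi(\bar\xi)$ is computed once per block of $N$ steps, in $O(rN)$ operations. The vector $g_t+g_t'$ differs from it in at most $2r+2$ coordinates, which we update explicitly.

Between explicit updates within a block, a coordinate of $z_t$ moves with constant speed until it reaches a bound, and then stays there. We keep the hitting times in a priority queue. So each $z_t^{(j)}$ is piece-wise affine in $t$, and $(t_0+t)\xi_t^{(j)}$ is piece-wise quadratic. The total number of pieces is $\Pi=O(N+rt_1)$, and any current coordinate is available in $O(1)$ operations.

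Now apply Lemma 1. We have $t_1=O(\eta^{-1}\sqrt{N\mathcal L}+\omega^2D^2)$, $r\le q$, and $\omega D\sqrt{mrq}\le mr+q\omega^2D^2$. This gives (3.4). $\square$

## 4 Reducing the number of rows

Let $\chi(t)=e^t-1-t$ for $t\le2$, and continue $\chi$ by its tangent line for $t>2$. This function is convex, and $\chi'$ is $e^2$-Lipschitz. With $\gamma(t)=t^2/\max\{1,|t|\}$, we have
$$\tfrac13\gamma(t)\le\chi(t)\le e^t-1-t,\qquad|\chi'(t)|\le e^2\min\{1,|t|\}.$$
Let $\bar t=\max\{|t|,|t'|\}$. Then $\gamma(t-t')\le4\gamma(\bar t)$, $\ (t-t')^2\le2\gamma(t-t')\max\{1,\bar t\}$, and $\min\{1,\bar t\}^2\max\{1,\bar t\}=\gamma(\bar t)$. Consequently,
$$\gamma(t-t')\le12[\chi(t)+\chi(t')],\qquad[\chi(t)-\chi(t')]^2\le6e^4\gamma(t-t')[\chi(t)+\chi(t')].\tag{4.1}$$

For weights $c_i>0$ with $\sum_ic_i\|\hat a_i\|^2\le H$, where $H\ge1$, define
$$\Psi(\xi)=\sum_{i=1}^mc_i\,\chi(\langle\hat a_i,\xi\rangle),\qquad\Omega=\{\xi\in R^{n+1}:\ \Psi(\xi)+\|\xi\|^2\le25\}.$$

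We use the following result of [1]. Let $X\in R^{k\times d}$ have full column rank and at most $s$ nonzero entries per row. Let $M=X^TX$, and let $y^*$ minimize $\|Xy-g\|$. Then a randomized method finds, with high probability, a point $y$ with $\|X(y-y^*)\|\le\varepsilon\|Xy^*\|$ in
$$\tilde O\Big(s\Big(k+\sqrt{d\operatorname{tr}M/\lambda_{\min}(M)}\Big)\ln\tfrac1\varepsilon\Big)\tag{4.2}$$
operations. The failure probability can be reduced by repeating and keeping the smallest residual.

**Theorem 2** *For $\eta\in(0,1]$ we can compute weights $\tilde c_i\ge0$ in $\tilde O(r(m+\sqrt{nH}))$ operations so that, with probability at least $0.8$:*

- *only $\tilde O(n/\eta^2)$ of them are nonzero, and $\sum_i\tilde c_i\|\hat a_i\|^2\le20H$;*
- *the function $\tilde\Psi(\xi)=\sum_i\tilde c_i\chi(\langle\hat a_i,\xi\rangle)$ satisfies $|\tilde\Psi-\Psi|\le\eta$ on $\Omega$.*

**Proof:**
*The probabilities.* Let $\nu_k=100mH\cdot4^{-k}$, and let $k_*$ be the first index with $\nu_{k_*}\le1/m$. Start with $\beta_i^0=10\|\hat a_i\|$. For $k<k_*$ define
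$$M_k=I+\sum_i\frac{c_i\hat a_i\hat a_i^T}{\max\{1,\beta_i^k\}},\qquad\beta_i^{k+1}=\max\Big\{\tfrac14\beta_i^k,\ \sqrt{\nu_k\ell_i^k}\Big\},$$
where $\ell_i^k$ are estimates satisfying $\langle M_k^{-1}\hat a_i,\hat a_i\rangle\le\ell_i^k\le2\langle M_k^{-1}\hat a_i,\hat a_i\rangle$.

These estimates are found as in [16]. Write $M_k=X^TX$, where $X$ consists of the identity matrix and the scaled rows $\hat a_i$. If $g$ is standard Gaussian, then $\langle\hat a_i,y^*\rangle$ is a centered Gaussian variable with variance $\langle M_k^{-1}\hat a_i,\hat a_i\rangle$. With $\varepsilon=0.01/(1+\|g\|)$, replacing $y^*$ by $y$ changes it by at most one percent of its standard deviation.

Hence scaled mean squares over $O(\ln(3mk_*))$ trials give all the estimates, with total failure probability at most $1/20$. Since $M_k\succeq I$ and $\operatorname{tr}M_k\le n+1+H$, bound (4.2) gives the claimed cost. From now on we fix correct estimates.

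Define
$$\sigma_i=\frac1m+16\sum_{k<k_*}\frac{c_i\ell_i^k}{\max\{1,\beta_i^k\}} .$$
Taking traces, we see that $\sum_i\sigma_i\le1+32k_*(n+1)$. We claim that
$$c_i\gamma(\beta_i^k)\le\nu_k\sigma_i,\qquad k\le k_*.\tag{4.3}$$
For $k=0$ the left-hand side is at most $100H=\nu_0/m$. If $\beta_i^{k+1}=\beta_i^k/4$, the induction step follows from $\gamma(t/4)\le\gamma(t)/4$. Otherwise,
$$c_i\gamma(\beta_i^{k+1})=\frac{c_i\nu_k\ell_i^k}{\max\{1,\beta_i^{k+1}\}}\le\frac{16\,\nu_{k+1}c_i\ell_i^k}{\max\{1,\beta_i^k\}}\le\nu_{k+1}\sigma_i .$$

Let $p_i=\min\{1,S\sigma_i\}$, with $S$ chosen below. Independently for each $i$, set $\tilde c_i=c_i/p_i$ with probability $p_i$, and $\tilde c_i=0$ otherwise.

*Partitions of $\Omega$.* We construct nested partitions of $\Omega$ into $N_k$ cells such that any two points $\xi,\xi'$ of one cell of level $k$ satisfy
$$|\langle\hat a_i,\xi-\xi'\rangle|\le\beta_i^k,\qquad i=1,\dots,m.\tag{4.4}$$
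At level zero, one cell suffices. Take a cell of level $k$ and fix a point $\xi'$ in it. For any $\xi$ in this cell, put $v=M_k^{1/2}(\xi-\xi')$. By (4.4) and (4.1),
$$\|v\|^2\le\|\xi-\xi'\|^2+\sum_ic_i\gamma(\langle\hat a_i,\xi-\xi'\rangle)\le100+12\cdot50=700 .$$
The vectors $v_i=M_k^{-1/2}\hat a_i/\sqrt{\ell_i^k}$ have norm at most one. Start from $v'=0$. While some $i$ has $|\langle v_i,v-v'\rangle|>\frac12\sqrt{\nu_k}$, take the first such $i$ and add $\pm\frac12\sqrt{\nu_k}\,v_i$ to $v'$, with the sign of this inner product.

Each step decreases $\|v-v'\|^2$ by at least $\nu_k/4$. Hence there are at most $(2m+1)^{2800/\nu_k}$ possible final points $v'$. Split the cell according to the final point. Two points in the same part satisfy $|\langle\hat a_i,\xi_1-\xi_2\rangle|\le\sqrt{\nu_k\ell_i^k}\le\beta_i^{k+1}$. Summing a geometric progression, we get
$$\ln N_{k+1}=O\big(\ln(3m)/\nu_k\big).\tag{4.5}$$

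*The sampling error.* Let $Y=\sup_\Omega|\tilde\Psi-\Psi|$, so that $\tilde\Psi\le25+Y$ on $\Omega$. By symmetrization, $\mathcal EY\le2\mathcal E\sup_\Omega|Z|$, where
$$Z(\xi)=\sum_{i:\,p_i<1}\pm\,\tilde c_i\,\chi(\langle\hat a_i,\xi\rangle)$$
and the signs are independent and uniform.

Condition on the weights $\tilde c_i$. If $\xi,\xi'$ belong to one cell of level $k$, then (4.3) and (4.4) give $\tilde c_i\gamma(\langle\hat a_i,\xi-\xi'\rangle)\le\nu_k/S$ whenever $p_i<1$. By (4.1), the squares of the coefficients of $Z(\xi)-Z(\xi')$ sum to
$$O\big(\nu_k(25+Y)/S\big).\tag{4.6}$$

Choose a representative in each cell, taking the origin whenever the cell contains it. Note that $Z(0)=0$. Write $Z(\xi)$ as the sum of the differences between consecutive representatives of the cells containing $\xi$, plus a remainder within the cell of level $k_*$.

Between levels $k$ and $k+1$ there are at most $N_{k+1}$ differences, and they vanish if $N_{k+1}=1$. By the maximal inequality for subgaussian variables, (4.5) and (4.6), the expected maximum of their absolute values is $O(\sqrt{(25+Y)\ln(3m)/S})$. The remainder obeys the same bound by the Cauchy–Schwarz inequality, because $m\nu_{k_*}\le1$. Therefore
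$$\mathcal EY\le O(k_*)\sqrt{(25+\mathcal EY)\ln(3m)/S}.$$
If $S$ is a large enough constant multiple of $k_*^2\ln(3m)/\eta^2$, this implies $\mathcal EY\le\eta/20$.

Finally, the expected number of nonzero weights is at most $S\sum_i\sigma_i$, and $\mathcal E\sum_i\tilde c_i\|\hat a_i\|^2\le H$. Three applications of Markov's inequality, each with failure probability $1/20$, complete the proof. $\square$

## 5 Computing the proximal points

For $\mu>0$ define
$$F(x)=\mu\ln\sum_{i=1}^me^{(\langle a_i,x\rangle-b^{(i)})/\mu}.$$
This function is convex and $L$-Lipschitz, its gradient is $(L^2/\mu)$-Lipschitz, and $f\le F\le f+\mu\ln m$ (see [13]). In this section we minimize over $Q$ functions of the form
$$G(x)=F(x)+\tfrac\lambda2\|x-y\|^2+\mathrm{const}.\tag{5.1}$$
Let $x_G$ be the minimizer, $G^*=G(x_G)$, and $\varkappa=L^2/(\mu\lambda)$.

For $x\in Q$, let $\operatorname{res}_G(x)$ be the distance from the origin to $\nabla G(x)+N_Q(x)$. Since $Q$ is a box, the shortest vector of this set is computable in $O(mr)$ operations. By strong convexity,
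$$\|x-x_G\|\le\operatorname{res}_G(x)/\lambda,\qquad G(x)-G^*\le\operatorname{res}^2_G(x)/(2\lambda).\tag{5.2}$$
The costs below are expressed through
$$\mathcal C(\lambda,\rho)=mr+r\sqrt{\frac{nL^2}{\mu\lambda}}+q\,\frac{L^2\rho^2}{\mu^2}.$$

**Lemma 2** *Let $\varkappa\ge1$, $\eta\in(0,1]$ and $C\ge1+\ln(m\varkappa/\eta)$. Let $\bar x\in Q$ and $\varrho>0$ satisfy $\operatorname{res}_G(\bar x)\le\lambda\varrho$. In $\tilde O(\eta^{-2}\mathcal C(\lambda,\varrho))$ operations we can find $x_+\in Q$ such that, with probability at least $1/2$,*
$$G(x_+)-G^*\le\big(1-\tfrac1C\big)\big(G(\bar x)-G^*\big)+84\,\eta\lambda\varrho^2.\tag{5.3}$$

**Proof:**
Scale the variables by $\varrho$ and the function values by $\lambda\varrho^2$. This preserves $\varkappa$ and $L\varrho/\mu$, so we may assume that $\lambda=\varrho=1$. Let $w_i$ be the terms of the sum defining $F(\bar x)$, normalized so that $\sum_iw_i=1$.

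For $\xi=(\Delta,\sigma)$ in the box $\hat Q=(Q-\bar x)\times[-1,1]$, write $t_i=t_i(\xi)=\langle\hat a_i,\xi\rangle$ and
$$U_0(\xi)=\langle\nabla G(\bar x),\Delta\rangle+\tfrac12\|\Delta\|^2,\qquad U(\xi)=U_0(\xi)+\mu\sum_iw_i(e^{t_i}-1-t_i).$$
We have $F(\bar x+\Delta)-F(\bar x)=L\sigma+\mu\ln\sum_iw_ie^{t_i}$ and $\mu\sum_iw_it_i=\langle\nabla F(\bar x),\Delta\rangle-L\sigma$. The inequality $\ln z\le z-1$ gives
$$G(\bar x+\Delta)-G(\bar x)\le U(\xi).\tag{5.4}$$
If $L\sigma=F(\bar x+\Delta)-F(\bar x)$, then $\sum_iw_ie^{t_i}=1$, and (5.4) is an equality. The condition on the residual implies $\langle\nabla G(\bar x),\Delta\rangle\ge-\|\Delta\|$. Hence
$$U_0(\xi)\ge\tfrac14\|\xi\|^2-2,\qquad\xi\in\hat Q.\tag{5.5}$$

*The model.* Apply Theorem 2 with $c_i=\mu w_i$ and $H=2\varkappa$. Define $\psi$ by (2.1), with
$$\underline w=\frac\eta{m\varkappa},\qquad s_i=1+\max\{0,\ln(\underline w/w_i)\},\qquad\omega=\ln m+\frac5\eta .$$
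Then $\psi\ge0$, and $\psi\le\eta$ if all $t_i\le s_i$. Conversely, $\psi\le5$ implies that all $t_i\le s_i+1$.

Let $\mathcal M=U_0+\tilde\Psi+\psi$. Since $\mathcal M(0)\le1$, inequality (5.5) implies condition (3.2). The smooth part of $\mathcal M$ consists of a linear function, $n$ squares and the sampled terms. Thus $N=\tilde O(n/\eta^2)$ and $\mathcal L=O(n+\varkappa)$.

By Theorems 1 and 2, with probability at least $0.7\cdot0.8>1/2$, the conclusions of Theorem 2 hold and we find $\hat\xi=(\hat\Delta,\hat\sigma)\in\hat Q$ with $\mathcal M(\hat\xi)\le\mathcal M^*+\eta$ within the stated number of operations. We return $x_+=\bar x+\hat\Delta$. If this number of operations is exceeded, we stop and return $\bar x$. It remains to prove (5.3) in the successful case.

*The model has a good point.* Let $\xi^*=(x_G-\bar x,\ [F(x_G)-F(\bar x)]/L)$. By (5.2), $\xi^*\in\hat Q$. At this point (5.4) is an equality, and
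$$t_i(\xi^*)\le\ln(1/w_i)\le\ln(1/\underline w)+s_i-1\le Cs_i .$$
Put $v=\xi^*/C$. Then $\psi(v)\le\eta$. Since $U$ is convex and $U(0)=0$,
$$U_0(v)+\Psi(v)\le U(v)\le-\tfrac1C\big(G(\bar x)-G^*\big)\le0 .$$
By (5.5), $v\in\Omega$. Therefore
$$\mathcal M(\hat\xi)\le\mathcal M(v)+\eta\le-\tfrac1C\big(G(\bar x)-G^*\big)+3\eta.\tag{5.6}$$

*The model is accurate at $\hat\xi$.* By (5.5) and (5.6), $\frac14\|\hat\xi\|^2+\tilde\Psi(\hat\xi)+\psi(\hat\xi)\le5$. The convex function $\tilde\Psi+\|\cdot\|^2$ is thus at most $20$ on the segment $[0,\hat\xi]$. It is at least $24$ on the boundary of $\Omega$, so $\hat\xi\in\Omega$.

Further, $t_i\le s_i+1$ at $\hat\xi$. If $t_i\le2$, then $e^{t_i}-1-t_i=\chi(t_i)$. If $t_i>2$, then $s_i>1$, and $w_ie^{t_i}\le e^2\underline w\le2\underline w\,t_i^2$. Since $\mu t_i^2\le2\varkappa\|\hat\xi\|^2\le40\varkappa$, we obtain
$$U(\hat\xi)\le U_0(\hat\xi)+\Psi(\hat\xi)+80m\varkappa\underline w\le\mathcal M(\hat\xi)+81\eta .$$
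Together with (5.4) and (5.6), this proves (5.3). $\square$

The error in (5.3) depends on $\operatorname{res}_G(\bar x)$, which this step need not decrease. The next result removes this obstacle. Fix $P\ge\max\{m,20\}$ and put
$$B=\exp\sqrt{\ln P\cdot\ln\ln P}.$$

**Theorem 3** *Let $\varkappa\le P^2$, $x\in R^n$ and $0<\rho\le P\mu/L$. There is a procedure $\mathrm{Prox}(G,x,\rho)$ which always returns a point $\hat x\in Q$ after at most $B^{O(1)}\mathcal C(\lambda,\rho)$ operations. If $\|x-x_G\|\le\rho$, then, with probability at least $1-P^{-4}$,*
$$\operatorname{res}_G(\hat x)\le\lambda\rho/6 .$$

**Proof:**
Take $C=c\ln P$, $\eta=1/(3000BC)$ and $\zeta=(8C)^{-1/2}$. For a large absolute constant $c$, we have $\zeta\le1/6$ and $C\ge1+\ln(mP^2/\eta)$. We shall ensure that $\operatorname{res}_G(\hat x)\le\zeta\lambda\rho$.

Let $\beta=(1+\varkappa)\lambda$. For $v\in Q$, the gradient step $v'=\pi_Q(v-\nabla G(v)/\beta)$ satisfies the standard inequalities
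$$\operatorname{res}_G(v')\le2\beta\|v'-v\|,\quad\tfrac\beta2\|v'-v\|^2\le G(v)-G^*,\quad\|v'-x_G\|\le\big(1-\tfrac\lambda\beta\big)\|v-x_G\|.\tag{5.7}$$
If $\varkappa\le1$, then $O(\ln(1/\zeta))$ such steps from $\pi_Q(x)$ suffice. If $\varkappa>1$, we use the following scheme.

> Set $\delta=\frac12B\lambda\rho^2$. While $8\beta\delta>\zeta^2\lambda^2\rho^2$ iterate:
>
> 1. Let $G'=G+\frac{B\lambda}2\|\cdot-x\|^2$ and $\rho'=\sqrt{2\delta/(B\lambda)}$. Compute $\bar x=\mathrm{Prox}(G',x,\rho')$.
> 2. Apply Lemma 2 to $G$ at $\bar x$ with $\varrho=2B\rho'$, independently $O(\ln P)$ times. Replace $x$ by the result with the smallest value of $G$.
> 3. Multiply $\delta$ by $1-\frac1{2C}$.
>
> Return the result of one gradient step from $x$.

The loop has $J=O(\ln^2P)$ iterations. The function $G'$ is of the form (5.1) with $\lambda'=(B+1)\lambda$, and $\rho'\le\rho$. So the depth of the recursion is $O(1+\ln P/\ln B)$, and the total number of calls is $J^{O(1+\ln P/\ln B)}=B^{O(1)}$. Apart from its recursive calls, each of them costs $\tilde O(B^4)\,\mathcal C(\lambda,\rho)$. This proves the complexity bound.

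With a large enough constant in the number of repetitions, the following holds with probability at least $1-P^{-4}$: every execution of Step 2 whose input satisfies the hypotheses of Lemma 2 achieves (5.3). We prove correctness on this event by induction on the depth.

We show that $\min_QG'\le G^*+\delta$ at the beginning of each iteration. Initially this follows by substituting $x_G$ into $G'$.

Suppose that it holds. Since $G(x_{G'})\ge G^*$, we have $\|x_{G'}-x\|\le\rho'$. By induction, $\operatorname{res}_{G'}(\bar x)\le\zeta\lambda'\rho'$. Using (5.2), we get
$$G(\bar x)-G^*\le\delta+\tfrac12\zeta^2\lambda'(\rho')^2\le\big(1+\tfrac1{4C}\big)\delta,$$
$$\operatorname{res}_G(\bar x)\le\zeta\lambda'\rho'+B\lambda\|\bar x-x\|\le\zeta\lambda'\rho'+B\lambda(1+\zeta)\rho'\le\lambda\varrho .$$
So Lemma 2 applies. As $\lambda\varrho^2=8B\delta$, the new point $x\in Q$ satisfies
$$G(x)-G^*\le\big(1-\tfrac1C\big)\big(1+\tfrac1{4C}\big)\delta+\tfrac\delta{4C}\le\big(1-\tfrac1{2C}\big)\delta .$$
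The next function $G'$ coincides with $G$ at this point, so the invariant is preserved.

At termination, $G(x)-G^*\le\delta$. By (5.7), $\operatorname{res}_G^2(\hat x)\le8\beta\delta\le\zeta^2\lambda^2\rho^2$. $\square$

## 6 Solving the piece-wise linear problems

We return to problem (1.1). Set $\mu=\epsilon/\ln(3m)$, $P=10mK$, and
$$\tau=\min\Big\{\frac12,\ \Big(\frac{mr}{qK^2}\Big)^{1/3}\Big\},\qquad\alpha_k=\frac RL(1-\tau)^{-k},\qquad\lambda_k=\frac1{\tau^2\alpha_k}.$$
Let $T$ be the first index with $\alpha_T\ge R^2/\epsilon$. Then $\alpha_T\le2R^2/\epsilon$ and $T\le1+\tau^{-1}\ln K$. Put $\rho_0=\tau R/\sqrt T$.

> **Method (6.1).** Set $z_0=x_0$. For $k=1,\dots,T$ iterate:
>
> 1. Let $y_k=(1-\tau)x_{k-1}+\tau z_{k-1}$ and $G_k=F+\frac{\lambda_k}2\|\cdot-y_k\|^2$.
> 2. Call $\mathrm{Prox}(G_k,y_k,\rho)$ for $\rho=\rho_0,2\rho_0,4\rho_0,\dots$ until its output $x_k$ passes the test
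> $$\operatorname{res}_{G_k}(x_k)\le\tfrac12\lambda_k\max\{\|x_k-y_k\|,\rho_0\}.\tag{6.2}$$
> 3. Take $v_k\in\nabla F(x_k)+N_Q(x_k)$ with $\|v_k+\lambda_k(x_k-y_k)\|=\operatorname{res}_{G_k}(x_k)$. Set $z_k=z_{k-1}-\tau\alpha_kv_k$.

**Lemma 3** *If $k\le T$ and the points $x_1,\dots,x_k\in Q$ pass the test (6.2), then*
$$\alpha_k\big(f(x_k)-f^*\big)+\frac3{8\tau^2}\sum_{j=1}^k\|x_j-y_j\|^2\le4R^2.\tag{6.3}$$

**Proof:**
Denote $\delta_j=F(x_j)-F(x^*)$, $d_j=x_j-y_j$ and $R_j=\|z_j-x^*\|$. The vector $v_j$ is a subgradient at $x_j$ of the restriction of $F$ to $Q$, and $\alpha_{j-1}=(1-\tau)\alpha_j$. Hence
$$\begin{aligned}\alpha_j\delta_j-\alpha_{j-1}\delta_{j-1}&\le\alpha_j\langle v_j,d_j\rangle+\tau\alpha_j\langle v_j,z_{j-1}-x^*\rangle\\&=\tfrac12(R_{j-1}^2-R_j^2)+\frac1{2\tau^2}\Big[\frac{\|v_j+\lambda_jd_j\|^2}{\lambda_j^2}-\|d_j\|^2\Big]\\&\overset{(6.2)}\le\tfrac12(R_{j-1}^2-R_j^2)-\frac{3\|d_j\|^2}{8\tau^2}+\frac{R^2}{8T}.\end{aligned}$$
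Sum these inequalities. It remains to use $\alpha_0\delta_0\le R^2$, $R_0\le R$, $f(x_k)-f^*\le\delta_k+\epsilon$ and $\alpha_k\epsilon\le2R^2$. $\square$

**Theorem 4** *Let problem (1.1) satisfy Assumptions 1–3, and let $K\ge2$ and $q$ be defined by (1.2). Put $P=10mK$. There is a randomized method which, with probability at least $1-P^{-2}$, finds $x\in Q$ with $f(x)\le f^*+\epsilon$ in at most*
$$\exp\Big(O\big(\sqrt{\ln P\ln\ln P}\,\big)\Big)\cdot\big[\,mr+q^{1/3}(mrK)^{2/3}+r\sqrt n\,K\,\big]\tag{6.4}$$
*operations.*

**Proof:**
By Lemma 3, method (6.1) gives $f(x_T)-f^*\le4\epsilon$. Replacing $\epsilon$ by $\epsilon/4$ changes only the constants in (6.4), so it is enough to estimate the cost of (6.1).

Let $\rho_k=\|x_{G_k}-y_k\|$ for $k\ge1$. The exact minimizer $x_{G_k}$ would pass (6.2). Lemma 3, applied with this point in place of $x_k$, shows that $\rho_k\le2R$.

Consider the first trial radius $\rho\ge\rho_k$. It satisfies $\rho\le\max\{\rho_0,2\rho_k\}\le4R$. Hence $L\rho/\mu\le P$. Also,
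$$\frac{L^2}{\mu\lambda_k}\le2\tau^2K^2\ln(3m)\le P^2.\tag{6.5}$$
By Theorem 3, with probability at least $1-P^{-4}$, this call returns a point $x_k$ with residual at most $\lambda_k\rho/6$.

If $\rho=\rho_0$, this point passes (6.2). Otherwise $\rho_k>\rho/2$, and (5.2) gives $\|x_k-y_k\|\ge\rho/2-\rho/6=\rho/3$, so it passes as well. Since $q\le mr$, we have $T\le P^2$. Therefore, with probability at least $1-P^{-2}$, every iteration $k$ uses only $O(\ln P)$ radii, none exceeding $\max\{\rho_0,2\rho_k\}$.

By (5.2) and (6.2), $\rho_k\le\frac32\max\{\|x_k-y_k\|,\rho_0\}$. Hence (6.3) implies
$$\sum_{k=1}^T\max\{\rho_0,2\rho_k\}^2=O(\tau^2R^2).$$
In view of (6.5) and Theorem 3, the total cost is at most
$$B^{O(1)}\big[\,Tmr+T\tau\,r\sqrt n\,K+q\tau^2K^2\,\big]\le B^{O(1)}\Big[\frac{mr}\tau+r\sqrt n\,K+q\tau^2K^2\Big].$$
Our choice of $\tau$ turns this into (6.4). If this number of operations is exceeded, we stop and return $x_0$. $\square$

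The result extends to the constrained form considered in [14], when all the functions are affine.

**Corollary 1** *Let $Q$ be a box, and let the problem $c^*=\min\{\langle c,x\rangle:Ax\le b,\ x\in Q\}$ satisfy Assumptions 1–3, with $c$ counted as one of the rows. With probability at least $1-1/P$, and within the bound (6.4), we can find $x\in Q$ such that*
$$\langle c,x\rangle\le c^*+\epsilon,\qquad\max_i\big[\langle a_i,x\rangle-b^{(i)}\big]\le\epsilon .$$

**Proof:**
For $t\ge c^*$, the point $x^*$ minimizes $f_t(x)=\max\{0,\langle c,x\rangle-t,f(x)\}$ over $Q$, with value zero. Given $t$, run the method of Theorem 4 for $f_t$ with accuracy $\epsilon/2$. Accept $t$ if the output has $f_t\le\epsilon/2$. A value $t\ge c^*$ is rejected with probability at most $P^{-2}$.

The interval $[\langle c,x_0\rangle-LR,\ \langle c,x_0\rangle+LR]$ contains $c^*$. Test its right end and then bisect. After $O(\ln K)$ runs, and at most $P$ of them, we have an accepted value $t\le c^*+\epsilon/2$. Return the corresponding point. $\square$

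## 7 Discussion

Theorem 4 does not require uniform filling of the columns. The number $\frac1m\sum_jq_j^2$ is the mean over the rows of the sums $\sum_{j:A_{ij}\ne0}q_j$. The maximum of these sums is the row capacity $\kappa(A)$ of [14]. Thus (6.4) depends on the average row capacity, and only through its cube root.

The scope of our result is narrower than that of [14] in several respects. The pieces are affine, the feasible set is a box, and the method is randomized and needs the bound $R$.

There are also limits to the improvement over later work. For square matrices with uniform filling, (6.4) gives no gain over [7]. That paper also provides dual solutions, as well as bounds in terms of numerical sparsity which may be smaller for particular matrices. For long rows, the bound of [11] can be better than ours.

The gain is asymptotic. The factor $B^{O(1)}$ is large for realistic dimensions, and we have made neither computational experiments nor an analysis of rounding errors. We also prove no lower bound. We do not know whether the factor $B^{O(1)}$ can be made polylogarithmic, or whether the middle term of (6.4) can be removed.
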